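# Numerical Computation of Maximal Monotone and Kirszbraun Extensions in the Plane

Claude

*Autonomous unpublished manuscript*

We show that the monotonicity of an operator on the plane whose graph has $m$ points can be decided in $O(m\log m)$ expected time. Within the same time we build, for a monotone operator, a maximal monotone extension with $O(m)$ polyhedral pieces, together with its Fitzpatrick function. More generally, for fixed $k$ and a map from $m$ points of the plane to $\mathbb R^k$, we compute in $O(m\log m)$ expected time the exact Lipschitz constant and a piecewise affine extension with that constant. The extension has $O(m)$ pieces and is evaluated in $O(\log m)$ time. The algorithms are randomized and always correct, and use unit-cost real arithmetic with square roots. In this model the monotonicity test is optimal. In dimension three, $m^2/4$ pieces may be necessary.

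2020 Mathematics Subject Classification: 47H05, 52B55, 54C20, 68U05

## Introduction

The Fitzpatrick function [10] represents an operator by a convex function. It recognizes monotone operators, and it leads to their maximal monotone extensions and so to Kirszbraun's theorem [16] on nonexpansive maps [20, 3]. Gardiner and Lucet [11] studied its computation for finite operators on the real line. For a sorted monotone operator with $m$ points they obtained an antiderivative in linear time, and hence a maximal monotone extension with $O(m)$ pieces. They left higher dimensions to future work. On the line, sorting reduces the $\binom m2$ inequalities that define monotonicity to $m-1$. The plane has no such order.

We prove that, for monotonicity and for extension, the plane is nevertheless no harder than sorting. Every nonexpansive map from $m$ points of the plane to $\mathbb R^k$, $k\ge2$, extends to a piecewise isometry of the plane with at most $8m+8$ convex pieces (Theorem 2.4). An extension with $O(m)$ pieces, or a pair of points that rules one out, is found in $O(m\log m)$ expected time for fixed $k$ (Theorem 3.6), and in $O(k^2m\log^2m)$ expected time for arbitrary $k$ (Proposition 3.7). No general position is assumed. As in [11], we count operations on real numbers. Our results concern monotonicity and not cyclic monotonicity, which is a stronger property in the plane.

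Piecewise isometric extensions were introduced by Brehm [5]; see also [1]. These proofs insert one point at a time, and the bound they give on the number of pieces is exponential in $m$. The explicit extension formulas of [3, 2] require a convex minimization over all the data at each evaluation. The work closest to ours is by Demaine and Ku [9]. They treat the case where the points are the vertices of a polygon whose side lengths are all preserved, and fill the polygon with $O(m)$ triangles in $O(km^2)$ time. Har-Peled and Mendel [13, Section 8] compute in near-linear time approximate Lipschitz constants, and the exact constant of a *real-valued* function on a planar set. For values in $\mathbb R^k$, the best exact method we know of is half-space range searching in $\mathbb R^{k+3}$ [18]. It takes $O(m^{4/3+\varepsilon})$ time for $k=2$, with an exponent that tends to $2$ as $k$ grows, and it gives no extension.

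We use several ideas from earlier work. The ray in Lemma 2.2 is the "bend line" of [9], and the construction in Lemma 3.2 is Brehm's. That preserved distances cross only inside rigid parts is known from the theory of expansive motions [21] and from [9]. Conflict lists and sampling come from [8, 14], and refinement alternates with planar separators in the shallow cuttings of [7].

Section 1 fixes the notation. Section 2 proves the linear bound on the size of an extension, and Section 3 gives the algorithms. Section 4 applies them to operators and Lipschitz maps and proves lower bounds. Section 5 lists open questions.

## 1. Preliminary

Arithmetic operations, square roots, comparisons and random choices have unit cost. Expectations are over the choices of the algorithm, for a worst-case input.

An operator $A:\mathbb R^d\rightrightarrows\mathbb R^d$ is *monotone* if $\langle a-b,a^*-b^*\rangle\ge0$ for all $(a,a^*),(b,b^*)\in\operatorname{gph}A$. Its *Fitzpatrick function* is
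$$F_A(x,x^*)=\langle x,x^*\rangle-\inf_{(a,a^*)\in\operatorname{gph}A}\langle x-a,x^*-a^*\rangle,$$
which is $F_{A,2}$ in [11]. Thus $A$ is monotone if and only if $F_A=\langle\cdot,\cdot\rangle$ on $\operatorname{gph}A$.

**Fact 1.1 ([19]).** *Let $M(x,x^*)=(x+x^*,x-x^*)$. Then $A$ is monotone if and only if $M(\operatorname{gph}A)$ is the graph of a nonexpansive map $g$. It is maximal monotone if and only if, in addition, $g$ is defined on all of $\mathbb R^d$. Its resolvent is $(\operatorname{Id}+A)^{-1}=(\operatorname{Id}+g)/2$.*

We therefore work in $E=\mathbb R^2\times\mathbb R^k$ with $k\ge2$. We write $z=(z',z'')$ for a point of $E$, and $S'$ for the projection of a set $S\subset E$ to the plane. Put
$$q(z)=|z'|^2-|z''|^2 .$$
A set is *monotone* if $q(a-b)\ge0$ for all its points $a,b$, that is, if it is the graph of a nonexpansive map. A pair is *tight*, written $a\sim b$, if $q(a-b)=0$. A *clique* is a set of pairwise tight points.

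If $\sum\lambda_i=1$, then $q(\sum\lambda_ic_i-b)=\sum\lambda_iq(c_i-b)-\sum_{i<j}\lambda_i\lambda_jq(c_i-c_j)$. So *$q(\cdot-b)$ is affine on the affine hull of any clique.* For cliques $\{c_i\}$ and $\{d_j\}$ and $\sum\lambda_i=\sum\mu_j=1$, we get
$$q\Big(\sum_i\lambda_ic_i-\sum_j\mu_jd_j\Big)=\sum_{i,j}\lambda_i\mu_j\,q(c_i-d_j).\tag{1}$$
In particular, the affine hull of a clique is a clique, and so is the graph of an isometry. Formula (1) also gives the next lemma.

**Lemma 1.2.** *Let $V$ be finite and monotone, and let $H(V)$ be the union of the convex hulls of its cliques.*

(i) *The set $H(V)$ is monotone, so $z\mapsto z'$ is injective on it.*

(ii) *Let $y,z$ be convex combinations, with positive coefficients, of cliques $C_1,C_2\subset V$. If $y\sim z$, and in particular if $y'=z'$, then $C_1\cup C_2$ is a clique.*

The input is a set $P\subset E$ of $m$ points, not necessarily monotone. We first fix the extension far from $P$. Choose $\rho>0$ with $|a'|,|a''|\le\rho$ for all $a\in P$, and set
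$$L=5\rho,\qquad \Delta=\{x\in\mathbb R^2:\|x\|_1\le2L\},\qquad g_0(x)=(|x_1|-L,|x_2|-L,0,\dots,0).$$
For $x\notin\operatorname{int}\Delta$ we have $|g_0(x)|^2=|x|^2-2L\|x\|_1+2L^2\le|x|^2-L|x|$. Hence
$$q\big((x,g_0(x))-a\big)\ge L|x|-4\rho|x|-\rho^2>0\qquad(a\in P).\tag{2}$$

**Definition 1.3.** A *folding* $\mathcal T$ is a face-to-face triangulation of $\Delta$, whose only boundary vertices are the four corners, together with a continuous map $g:\Delta\to\mathbb R^k$ that is isometric on each triangle and equals $g_0$ on $\partial\Delta$. We regard its vertices, edges and triangles as subsets of $\operatorname{gph}g$. It is a folding *of* $R\subset P$ if every point of $R$ is a vertex.

Extended by $g_0$ outside $\Delta$, the map $g$ is continuous and is isometric on each of finitely many convex pieces, four of which are unbounded. So it is nonexpansive on $\mathbb R^2$. A folding of $P$ thus both extends $P$ and certifies that $P$ is monotone.

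**Fact 1.4 ([15]).** *A triangulation with $N$ triangles can be preprocessed in $O(N)$ time so that a triangle containing a given point is found in $O(\log N)$ time.*

**Fact 1.5 ([12, 17]).** *There is a constant $c_1$ such that, for every $\sigma\ge1$, the $N$ triangles of a triangulation can be partitioned in $O(N)$ time into groups of at most $\sigma$ triangles, with at most $c_1N/\sqrt\sigma$ edges separating different groups.*

Fact 1.5 is the linear-time division of a planar graph, applied to the dual graph, whose degrees are at most three.

## 2. Foldings

Let $V$ be finite and monotone. A *tight graph* on $V$ is a straight-line graph with vertex set $V'$ whose edges join tight pairs, do not cross, and have no vertex in their relative interior. It is *maximal* if no edge can be added. A face is *triangular* if it is the whole interior of a triangle whose three sides are edges.

**Lemma 2.1.** *If $G$ is a maximal tight graph on $V$, then $H(V)'$ is the union of the vertices, edges and triangular faces of $G$. In particular, every other face is disjoint from $H(V)'$.*

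**Proof.** The union is clearly contained in $H(V)'$. Conversely, let $C$ be a maximal clique with at least two points, and let $Z=\operatorname{conv}C'$. By Lemma 1.2(i) and the maximality of $C$, every vertex lying in $Z$ belongs to $C'$. By Lemma 1.2(ii), an edge whose relative interior meets that of $Z$ has both ends in $C'$.

If $Z$ is a segment, no edge crosses it. So the segments between consecutive points of $C'$ are edges of $G$.

If $Z$ is a polygon, no edge crosses a side of $Z$, since such an edge would both meet $\operatorname{int}Z$ and leave $Z$. Hence a segment between points of $C'$ can be crossed only by edges with both ends in $C'$. The subgraph induced on $C'$ is therefore a maximal plane graph, that is, a triangulation of $Z$. Its triangles are faces of $G$. □

In a planar graph each new vertex makes room for three new edges. The next lemma supplies four, so it can be applied only a linear number of times.

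**Lemma 2.2.** *Assume a maximal tight graph $G$ on $V$ has a bounded face $F$ that is not triangular. Then there is a point $p$ with $p'\in F$ such that $V\cup\{p\}$ is monotone and carries a tight graph containing $G$ and at least four more edges.*

**Proof.** By Lemma 2.1, $F\cap H(V)'=\emptyset$. The lexicographically smallest point of $\overline F$ is a vertex $v'$. There $F$ occupies a sector of angle $\theta\in(0,\pi)$ between two consecutive edges $v'u'$ and $v'w'$. The triangle $u'v'w'$ meets $F$, so $u\not\sim w$. Hence the angle $\phi$ between $u''-v''$ and $w''-v''$ is smaller than $\theta$.

Let $e'$ be the unit vector in the sector that makes the angles $(\theta+\phi)/2$ and $(\theta-\phi)/2$ with $u'-v'$ and $w'-v'$. These two angles differ by $\phi$. So a plane containing $u''-v''$ and $w''-v''$ contains a unit vector $e''$ that makes the same angles with them. Put $e=(e',e'')$ and $p_t=v+te$. Every $p_t$ is tight with $u$, $v$ and $w$, and $t\mapsto q(p_t-b)$ is affine for every $b$. Thus
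$$I=\{t\ge0: V\cup\{p_t\}\text{ is monotone}\}$$
is a closed interval containing $0$.

*The interval $I$ contains positive numbers.* It suffices to check that $q(p_t-b)\ge0$ for $t\ge0$ when $b\in V\setminus\{v\}$ and $b\sim v$. The segment $[v',b']$ lies in $H(V)'$, so $b'-v'$ does not point into the open sector. A shortest arc of directions from $e'$ to $b'-v'$ therefore contains one side of the sector, say $u'-v'$. Angles at $v$ between tight segments do not increase in the image, because $V$ is monotone. So
$$\begin{aligned}\angle(e'',b''-v'')&\le\angle(e'',u''-v'')+\angle(u''-v'',b''-v'')\\&\le\angle(e',u'-v')+\angle(u'-v',b'-v')=\angle(e',b'-v'),\end{aligned}$$
which gives $q(p_t-b)\ge0$.

*For $t\in I\setminus\{0\}$, the segments $[p_t',u')$, $[p_t',v')$ and $[p_t',w')$ avoid $H(V)'$.* Suppose $z\in[p_t,u)\cup[p_t,v)$ and $z'\in H(V)'$. Lemma 1.2(i), applied to $V\cup\{p_t\}$, gives $z\in H(V)$. So $z$ is a positive convex combination of a clique $C\subset V$. Since $z\sim u$ and $z\sim v$, the set $C\cup\{u,v\}$ is a clique. Then the triangle $u'v'z'$ lies in $H(V)'$. But it meets $F$ near $v'$, a contradiction. The case of $w$ is the same.

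It follows that $(v',p_t']\subset F$ for such $t$. As $F$ is bounded, $I=[0,t^*]$ with $0<t^*<\infty$. Put $p=p_{t^*}$. One of the affine functions $q(p_t-b)$, $b\in V$, is strictly decreasing and vanishes at $t^*$. For this $b$ we have $b\sim p$ and $b\not\sim v$.

Adding $p'u'$, $p'v'$ and $p'w'$ to $G$ gives a tight graph on $V\cup\{p\}$. Suppose it is maximal. By Lemma 2.1, an initial part of $[p,b]$ then lies in an edge or a triangle at $p$. The vertices of that edge or triangle are among $p,u,v,w$, which are all tight with $v$. So $q(\cdot-v)$ vanishes on an initial part of $[p,b]$. Being affine on that segment, it vanishes at $b$, a contradiction. Hence a fourth edge can be added. □

**Proposition 2.3.** *A tight graph on a monotone set of $n$ points is contained in a tight graph on a monotone set of at most $4n$ points whose bounded faces are all triangular. The latter has at most $8n$ bounded faces and is computed in $kn^{O(1)}$ time.*

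**Proof.** Alternately make the graph maximal and apply Lemma 2.2. After $s$ applications we have a planar graph with $n+s$ vertices and at least $4s$ edges. So $4s\le3(n+s)$, and the process stops with $s\le3n$. There are at most $2(n+s)$ bounded faces. At each step, $e$ is given by half-angle formulas and $t^*$ is the least root of the decreasing functions $q(p_t-b)$. □

**Theorem 2.4.** *Every monotone set $P\subset E$ of $m$ points has a folding with at most $4m+5$ vertices and $8m+4$ triangles.*

**Proof.** Add to $P$ the four points of $\operatorname{gph}g_0$ above the corners of $\Delta$. The result is monotone by (2), and the four sides of $\Delta$ form a tight graph on it. Run the process of Proposition 2.3, and let $s$ be the number of points it adds. We obtain a folding of $P$ with $m+s$ interior vertices, hence with $3(m+s)+5$ edges and $2(m+s)+2$ triangles. From $4+4s\le3(m+s)+5$ we get $s\le3m+1$. □

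Applying Proposition 2.3 only to pieces of bounded size shrinks any folding in linear time. We need a version that respects a coloring of the triangles. An edge is *bichromatic* if its two triangles have different colors. The *region* of a color is the union of the projections of its triangles.

**Proposition 2.5.** *Let a colored folding of $R$ have $N$ triangles and $\gamma$ bichromatic edges. In $O(kN)$ time one can compute a colored folding of $R$ with at most $512(|R|+\gamma+1)$ triangles. Each color keeps its region and has no more triangles than before, and the map is unchanged on the boundary of each region.*

**Proof.** Apply Fact 1.5 with a constant $\sigma\ge(128c_1)^2$, and split each group by color. Call an edge *kept* if it lies on $\partial\Delta$ or separates two groups.

For a group $Q$, form the tight graph consisting of its kept edges, their ends, and its vertices in $R$. Let $n_Q$ be the number of vertices of this graph, and apply Proposition 2.3. The graph contains the boundary of the planar set covered by $Q$, so the resulting triangles inside that set tile it. Replace $Q$ by these triangles if they are fewer. Kept edges are neither moved nor subdivided, so we obtain a folding of $R$ with the same regions. This takes $O(k)$ time per group.

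A point of $R$ that is not an end of a kept edge belongs to one group only. Hence the number of triangles is now at most
$$8\sum_Qn_Q\le8|R|+32\big(4+\gamma+c_1N/\sqrt\sigma\big)\le128(|R|+\gamma+1)+N/4 .$$
Repeat as long as $N>512(|R|+\gamma+1)$. Each pass at least halves $N$, so the total time is $O(kN)$. □

## 3. Numerical Computation

We insert the points of $P$ in batches, and shrink the folding after each batch. A *cell* is an edge or a triangle of a folding. A point *conflicts* with a cell $T$ if it belongs to
$$K(T)=T\cup\{b: q(b-v)<0\text{ for some vertex }v\text{ of }T\}.$$
Since $q(b-\cdot)$ is affine on $T$, we may replace "some vertex" by "some point". In particular, $b'\in T'$ implies $b\in K(T)$. Let $K^\circ(T)$ be $K(T)$ without the vertices of $T$. As $\operatorname{gph}g$ is monotone,
$$R\cap K^\circ(T)=\emptyset\quad\text{for every cell $T$ of a folding of $R$.}\tag{3}$$

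For $b\in P$, put $h_b(x)=|x-b'|^2-|g(x)-b''|^2$ and $\Omega_b=\{x\in\Delta:h_b(x)<0\}$. This set is open, and its closure lies in $\operatorname{int}\Delta$ by (2). It is empty or star-shaped about $b'$, because for $x\in\Omega_b$ and $y\in[b',x]$,
$$|g(y)-b''|\ge|g(x)-b''|-|x-y|>|x-b'|-|x-y|=|y-b'| .$$
The point $b$ conflicts with $T$ exactly when $T'$ meets $\Omega_b\cup\{b'\}$.

**Lemma 3.1.** *Let $\mathcal T$ be a folding of $R$ with $N$ triangles, and let $B\subset P\setminus R$. Call $B\cap K(T)$ the list of $T$, and let $\ell_T$ be its size.*

(i) *The lists of all the triangles are computed in $O(N+|B|\log N+k\sum_T\ell_T)$ time.*

(ii) *If $a,b\in R\cup B$ and $q(a-b)<0$, then for some triangle $T$ each of $a,b$ is a vertex of $T$ or is in its list.*

(iii) *Let $Z$ be a union of projected triangles. Whether a point $b\in P$ conflicts with one of these triangles depends only on $b$, $Z$ and $g|_{\partial Z}$.*

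**Proof.** (i) The triangles meeting a connected open set, or containing a given point, are connected through shared edges. Locate $b'$ by Fact 1.4 and search from there.

(ii) Every $x\in[a',b']$ lies in $\Omega_a\cup\Omega_b$, since otherwise $|a''-b''|\le|a'-x|+|x-b'|=|a'-b'|$. So these two open sets meet, or one of them contains the segment. In both cases $\Omega_a\cup\{a'\}$ meets $\Omega_b\cup\{b'\}$. Take a triangle above a common point, and use (3).

(iii) Since $\Omega_b$ is star-shaped, $Z$ meets $\Omega_b\cup\{b'\}$ if and only if $b'\in Z$ or $h_b<0$ somewhere on $\partial Z$. □

The next lemma is Brehm's insertion step [5], with the additional properties that our analysis needs.

**Lemma 3.2.** *Let $\mathcal T$ be a colored folding of $R$, and let $b\in P$ be such that $R\cup\{b\}$ is monotone. There is a folding $\mathcal T^+$ of $R\cup\{b\}$ in which each cell $T$ of $\mathcal T$ that conflicts with $b$ has at most three children. These are cells of $\mathcal T^+$ of the same dimension as $T$, computed from $T$ and $b$ alone in $O(k)$ time, and they have the following properties.*

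(i) *$\mathcal T^+$ is obtained by replacing the conflicting triangles by their children. Each of these has one parent, whose color it inherits.*

(ii) *Every bichromatic edge of $\mathcal T^+$ is a nonconflicting bichromatic edge of $\mathcal T$, or a child of a bichromatic edge of $\mathcal T$.*

(iii) *If $q(a-b)\ge0$ and $a$ conflicts with a child of $T$, then $a$ conflicts with $T$.*

**Proof.** If $b\in\operatorname{gph}g$, the conflicting cells are those containing $b$. Subdivide them at $b$; a cell having $b$ as a vertex is its own child. The three properties are then clear.

Otherwise $\Omega=\Omega_b$ contains $b'$. For a conflicting triangle $T$, let $g_T:\mathbb R^2\to\mathbb R^k$ be the isometry that agrees with $g$ on $T'$. The function $h_T(x)=|x-b'|^2-|g_T(x)-b''|^2$ is affine. It satisfies $h_T(b')<0$, since $g_T(b')=b''$ would make it identically zero. So the set $e_T=T'\cap\{h_T=0\}$ lies on a line that misses $b'$. The boundary $\partial\Omega$ is the union of the sets $e_T$.

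A ray from $b'$ meets $\partial\Omega$ in a nonempty interval, because $\Omega$ and $\overline\Omega$ are bounded and star-shaped. It meets each $e_T$ at most once. So it meets $\partial\Omega$ exactly once, and $\partial\Omega$ is a simple closed polygon formed by those $e_T$ that are proper segments. Two of these cannot overlap, as they would be a common edge with $b'$ on both sides.

Cut every conflicting cell along $h_b=0$, discard the part above $\Omega$, and join $b$ to the part of $\operatorname{gph}g$ above $\partial\Omega$. All points of that part are tight with $b$, so the new triangles are graphs of isometries. The children are as follows.

- For a triangle $T$: the triangle joining $b$ to the lift of $e_T$, if $e_T$ is a proper segment; and the part of $T$ where $h_b\ge0$, if it is two-dimensional. A quadrilateral is cut by a diagonal, chosen by a fixed rule.
- For an edge: the *spoke* $[s,b]$, if $h_b(s')=0$ at a point $s$ of the edge; and the part where $h_b\ge0$, if it is a proper segment.

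This gives a folding. The points of $R$ remain vertices because $h_b\ge0$ on $R'$. So (i) holds.

For (ii), an edge of $\mathcal T^+$ other than a spoke either runs through the interior of an old triangle and separates two of its children, or is part of an old edge and keeps the colors on its two sides. Now let a spoke $[s,b]$ separate children of $T_1$ and $T_2$. A small arc around $s'$ inside $\Omega$ leads from $T_1'$ to $T_2'$. If their colors differ, the arc crosses a bichromatic edge of $\mathcal T$. This edge contains $s$ and its projection meets $\Omega$, so the spoke is its child.

For (iii), let $S$ be a child of $T$. Its vertices lie in $T\cup\{b\}$. If $q(a-v)<0$ for one of them, then $v\ne b$, so $a\in K(T)$. It remains to consider $a\in S\setminus T$. Then $a=\lambda b+(1-\lambda)s$ with $\lambda>0$, $s\in T$ and $s\sim b$. For a vertex $v$ of $T$ with $q(b-v)<0$, Formula (1) gives $q(a-v)=\lambda q(b-v)<0$. □

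Suppose $R\cup B$ is monotone, and insert the points of $B$ one by one. By Lemma 3.2(iii), the list of uninserted points that conflict with a child is found by scanning the list of its parent. Let $d(T)$ be the number of nodes in the tree of descendants of an initial cell $T$, counting $T$. This tree depends only on $T$ and on its ordered list, and $d(T)\le4^{\ell_T}$. With pointers from each point to the triangles it conflicts with, the whole insertion takes time
$$O\Big(k\sum_{T\text{ triangle}}(1+\ell_T)\,d(T)\Big).\tag{4}$$

A random order makes the trees much smaller. To prove this, call a *trace* on a finite set $U\subset E$ any set $U\cap K^\circ(T)$, where $T$ is a cell of any folding whatever. Union bounds over all traces will spare us from tracking how a folding depends on earlier random choices.

**Lemma 3.3.** *There are at most $(|U|+1)^c$ traces on $U$, where $c=3k+27$.*

**Proof.** We have $a\in K(T)$ if and only if $a'\in T'$ or $q(a-v)<0$ for a vertex $v$. The set $T'$ is an intersection of four half-planes. Each condition $q(a-v)<0$ says that $(a,q(a))$ lies in a half-space of $\mathbb R^{k+3}$. Half-spaces of $\mathbb R^D$ cut out at most $(n+1)^{D+1}$ subsets of $n$ points [14]. Removing up to three vertices contributes a factor $(|U|+1)^3$. The total exponent is $12+3(k+4)+3$. □

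**Lemma 3.4.** *There is a constant $C$, depending only on $k$, with the following property. Put $\Phi(\ell)=\exp(C\log^2(\ell+2))$. If $R\cup B$ is monotone and $B$ is inserted in uniformly random order, then $(\ell_T+3)^2\,\mathbb E\,d(T)\le\Phi(\ell_T)$ for every cell $T$.*

**Proof.** Let $D(\ell)$ be the supremum of $\mathbb E\,d(T)$ over all such situations with $\ell_T\le\ell$. Consider a list $U$ of size $\ell\ge60$. Let $\tau$ be the least $t$ such that the first $t$ points of $U$ meet every trace on $U$ of size greater than $0.9\ell$. By Lemma 3.3, $\Pr(\tau>t)\le(\ell+1)^c10^{-t}$. Hence $\mathbb E\,4^\tau\le8(\ell+1)^c$.

After these $\tau$ insertions the tree has at most $4^\tau$ nodes. By (3), the trace of each surviving descendant misses the first $\tau$ points. So its list has at most $0.9\ell+3\le0.95\ell$ points. Since $\tau$ is a stopping time, the remaining order is still uniform. Therefore
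$$D(\ell)\le\max\{4^{60},\,8(\ell+1)^cD(0.95\ell)\}.$$
Iterating $O(\log\ell)$ times gives the result. □

The colors in the following algorithm play no role in its correctness. They keep each shrinking step local, which shortens the lists in the next round.

**Algorithm 3.5 (Folding Algorithm).**

```
Input:  a set P of m ≥ 2 points of E
Output: a folding of P, or a violating pair: a, b in P with q(a − b) < 0
 1  Order P uniformly at random, and set J = ⌈log₂ m⌉;
 2  Let R_j be the first r_j = ⌈m 2^(j−J)⌉ points, for j = 0..J;
 3  Compute a folding T_0 of the single point R_0;
 4  for j = 0..J−1 do
 5      B = R_(j+1) \ R_j; compute the lists of the triangles of T_j;
 6      Test each list against the vertices of its triangle that lie in R_j;
            return any violating pair;
 7      Test all pairs within each list; return any violating pair;
 8      Color T_j by the groups of Fact 1.5, where
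            log₂ σ = ⌈log₂ log₂ (r_j + 2)⌉³;
 9      Insert the points of B in order (Lemma 3.2);
10      if there are more than r_j bichromatic edges then
            give all the triangles the same color;
11      Shrink the folding (Proposition 2.5) to obtain T_(j+1);
12  return T_J
```

**Theorem 3.6.** *For fixed $k$, Algorithm 3.5 runs in $O(m\log m)$ expected time. It returns a folding of $P$ with $O(m)$ triangles if $P$ is monotone, and a violating pair otherwise.*

**Proof.** By Lemma 3.1(ii), the algorithm passes Line 7 exactly when $R_{j+1}$ is monotone. Correctness then follows from Lemma 3.2 and Proposition 2.5. Because of Line 10, $\mathcal T_j$ always has $O(r_j)$ triangles.

*A global bound on the lists.* Put $R_{J+1}=P$ and
$$\lambda_j=\max_{T\in\mathcal T_j}|K(T)\cap(R_{j+2}\setminus R_j)|,$$
with $\lambda_j=0$ if $\mathcal T_j$ is never built. Given the set $R_{j+2}$, its subset $R_j$ is uniformly random and contains at least a quarter of its points. By (3) and Lemma 3.3,
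$$\Pr(\lambda_j\ge t+3)\le(4r_j+1)^c(3/4)^t.\tag{5}$$
So Lines 5 and 6 of round $j$ take $O(r_j\log(r_j+1))$ expected time.

Let $X_j=\sum_{T\in\mathcal T_j}\Phi(\ell_T)$ if round $j$ reaches Line 7, and $X_j=0$ otherwise. Given all the sets $R_i$ and the order within $R_j$, the order within $B$ is uniform. By (4), Lemma 3.4 and Proposition 2.5, Lines 7–11 take $O(\mathbb EX_j)$ expected time. Rounds with bounded $r_j$ take constant time, and the $r_j$ grow geometrically. It therefore suffices to prove that
$$\mathbb EX_{j+1}=O(r\log r)\qquad\text{when } r=r_j\text{ is large and } j+2\le J.\tag{6}$$

Let $\sigma$ be the parameter of round $j$. Since $\Phi(t)=O((9/8)^t)$, Inequality (5) gives a number $t_1=O(\log r)$ such that
$$\mathbb E\big[\Phi(\lambda_i)\mathbf 1_{\lambda_i>t_1}\big]\le1\qquad(i=j,j+1).\tag{7}$$
Put $\Lambda=\Phi(t_1)$. Then $\log\Lambda=O((\log\log r)^2)$, whereas $\log\sigma=\Theta((\log\log r)^3)$. So $\Lambda^4\le\sigma$ and $t_1\le\sigma$ for large $r$.

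*The colors are rarely erased.* Line 8 of round $j$ produces $O(r/\sqrt\sigma)$ bichromatic edges, each with a list of size at most $\lambda_j$. Let $\gamma$ be the number of bichromatic edges after Line 9, or $0$ if that line is not reached. Lemma 3.2(ii), Lemma 3.4 and (7) give $\mathbb E\gamma=O(r\Lambda/\sqrt\sigma)$. By Markov's inequality,
$$\Pr(\gamma>r)=O(1/\Lambda).\tag{8}$$

*A local bound on the lists.* Condition on the ordered set $R_j$ and on the set $R_{j+2}$. This fixes $\mathcal T_j$, its coloring and $\lambda_j$. Assume $\lambda_j\le t_1$. For a color $Q$, let $U_Q$ consist of the points of $R_{j+2}\setminus R_j$ that conflict with a triangle of $\mathcal T_j$ of color $Q$. Then $|U_Q|\le\sigma t_1\le\sigma^2$.

The set $R_{j+1}\setminus R_j$ is a uniformly random subset of $R_{j+2}\setminus R_j$ containing at least a quarter of its points. Choose $t_2=O(\log\sigma)$ with $(\sigma^2+1)^c(3/4)^{t_2}\le1/\sigma$. Call $Q$ *bad* if some trace on $U_Q$ with at least $t_2$ points misses $R_{j+1}$. By Lemma 3.3, each color is bad with probability at most $1/\sigma$.

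Badness does not depend on the order of insertion. So by Lemma 3.4 the expected number of triangles with a bad color after Line 9 is $O(r\Lambda/\sigma)$. If $\gamma\le r$, Line 11 does not increase this number.

Now suppose that $\gamma\le r$ and that round $j+1$ reaches Line 7. Having passed Line 6, every $a\in R_{j+2}\setminus R_{j+1}$ satisfies $q(a-b)\ge0$ for all $b\in R_{j+1}$. Let such a point $a$ conflict with a triangle $T$ of $\mathcal T_{j+1}$ that had color $Q$ at the end of round $j$. By Lemma 3.1(iii), $a$ conflicted with a triangle of color $Q$ before Line 11. By Lemma 3.2(iii), it did so before Line 9. Hence $a\in U_Q$. The trace $U_Q\cap K^\circ(T)$ misses $R_{j+1}$ by (3). So $\ell_T\le t_2+3$ unless $Q$ is bad.

*Summing up.* By (7), the event $\lambda_{j+1}>t_1$ contributes $O(r)$ to $\mathbb EX_{j+1}$. Outside this event, every term of $X_{j+1}$ is at most $\Lambda$. The events $\lambda_j>t_1$ and $\gamma>r$ have probability $O(1/\Lambda)$ by (7) and (8), so they also contribute $O(r)$. In the remaining case the bad colors contribute $O(r\Lambda^2/\sigma)=O(r)$, and the other colors contribute
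$$O\big(r\,\Phi(t_2+3)\big)=r\exp\big(O((\log\log\log r)^2)\big)=O(r\log r).$$
This proves (6). □

The constant in Theorem 3.6 grows quickly with $k$. Smaller batches give a polynomial dependence.

**Proposition 3.7.** *For all $k,m\ge2$, a folding of $P$ with $O(m)$ triangles, or a violating pair, can be computed in $O(k^2m\log^2m)$ expected time, with absolute constants.*

**Proof.** Let $\mu=\lceil\ln(4(m+1)^c)\rceil=O(k\log m)$, and define
$$s_0=0,\qquad p_j=\min\{1,\max\{1/m,\ s_{j-1}/\mu\}\},\qquad s_j=s_{j-1}+p_j .$$
Start with the folding given by $g_0$. In round $j$, put each remaining point in $B$ independently with probability $p_j$. Then run Lines 5–7, 9 and 11 with this $B$ and a single color. The $p_j$ are nondecreasing and reach $1$ after $O(\mu\log m)$ rounds.

Call round $j$ *unsafe* if some trace $Y$ on $P$ with $p_j|Y|>1$ contains no point of an earlier batch. For a given $Y$, consider the first $j$ with $p_j|Y|>1$. Then $p_j>1/m$, so $s_{j-1}\ge\mu p_j$. Hence $Y$ misses the earlier batches with probability at most $e^{-|Y|s_{j-1}}\le e^{-\mu}$. By Lemma 3.3, an unsafe round occurs with probability at most $1/4$.

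Safety is determined by the earlier rounds. In a safe round, the trace $Y$ of each current triangle satisfies $p_j|Y|\le1$ by (3), so
$$\mathbb E\,5^{\ell_T}\le5^3(1+4p_j)^{|Y|}\le125e^4 .$$
By Lemma 3.1, (4) and $d(T)\le4^{\ell_T}$, a safe round takes $O(km+\mathbb E|B|\log m)$ expected time. All safe rounds together take expected time at most some $W=O(k^2m\log^2m)$. Restart whenever $4W$ operations have been used. Each attempt finishes with probability at least $1/2$. □

## 4. Extensions

We return to operators, so that $k=2$ and $P=M(\operatorname{gph}A)$.

**Theorem 4.1.** *Let $A:\mathbb R^2\rightrightarrows\mathbb R^2$ have a graph of $m\ge2$ points. In $O(m\log m)$ expected time one can decide whether $A$ is monotone. If it is, one can compute within the same time operators $\hat A$ and $\tilde A$, with $\operatorname{gph}A\subset\operatorname{gph}\hat A\subset\operatorname{gph}\tilde A$, such that the following hold.*

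(i) *$\tilde A$ is maximal monotone, and its graph is a union of $O(m)$ triangles and four unbounded convex polygons.*

(ii) *The resolvent of $\tilde A$ is evaluated at any point in $O(\log m)$ time.*

(iii) *The graph of $\hat A$ has $O(m)$ points, and*
$$F_{\tilde A}(x,x^*)=\begin{cases}F_{\hat A}(x,x^*)&\text{if }x_i\ge-L/2\text{ and }x_i^*\le L/2\text{ for }i=1,2,\\+\infty&\text{otherwise.}\end{cases}$$

**Proof.** Run Algorithm 3.5, and extend the resulting map $g$ by $g_0$. Let $\operatorname{gph}\tilde A=M^{-1}(\operatorname{gph}g)$, and let $\hat A$ correspond to the vertices of the folding. Facts 1.1 and 1.4 give (i) and (ii).

For $z=M(x,x^*)$ we have $4F_{\tilde A}(x,x^*)=q(z)-\inf_{w\in\operatorname{gph}g}q(z-w)$. The function $q(z-\cdot)$ is affine on each piece of $\operatorname{gph}g$. So the infimum is attained at a vertex, unless this function decreases along one of the four unbounded edges, in which case the infimum is $-\infty$. These edges have the directions $(\pm e_i,e_i)$, where $e_1,e_2$ is the standard basis. The slopes along them are $2(L+z_i''\mp z_i')$, that is, $2(L-2x_i^*)$ and $2(L+2x_i)$. This gives (iii). □

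To compute Lipschitz constants we use Chan's reduction of optimization to decision.

**Fact 4.2 ([6]).** *Suppose that the value of every instance of size $m$ of a problem is the maximum of the values of a bounded number of instances of size at most $\lceil\alpha m\rceil$, where $\alpha<1$, and that instances of bounded size can be solved directly. Suppose that forming these instances, and deciding whether the value exceeds a given number, both take time $D(m)$, where $D(m)/m^\varepsilon$ is increasing for some $\varepsilon>0$. Then the value can be computed in $O(D(m))$ expected time.*

**Corollary 4.3.** *Let $f$ map $m\ge2$ points of $\mathbb R^2$ to $\mathbb R^k$, where $k\ge1$. One can compute the exact Lipschitz constant $\kappa$ of $f$, and a $\kappa$-Lipschitz extension to $\mathbb R^2$ with $O(m)$ affine pieces, in expected time $O(m\log m)$ for fixed $k$ and $O(k^2m\log^2m)$ in general. The extension is evaluated in $O(k+\log m)$ time.*

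**Proof.** If $k=1$, embed $\mathbb R$ in $\mathbb R^2$ and project the extension back. For $t>0$ we have $\kappa\le t$ if and only if $\operatorname{gph}(f/t)$ is monotone, which Theorem 3.6 or Proposition 3.7 decides. The case $t\le0$ is trivial.

Split the domain into three nearly equal parts. Then $\kappa$ is the largest of the Lipschitz constants on the three unions of two parts, so Fact 4.2 yields $\kappa$. An expected bound on the decision time is enough, by linearity of expectation. If $\kappa=0$ take a constant extension. Otherwise compute a folding of $\operatorname{gph}(f/\kappa)$ and multiply its map by $\kappa$. □

The last two results show that the running time of the test cannot be improved, and that the linear size is specific to the plane.

**Proposition 4.4.** *In the algebraic computation tree model, every always-correct randomized monotonicity test for $m$ points in the plane needs $\Omega(m\log m)$ expected time.*

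**Proof.** The points $((t_i,0),(i,0))$, $1\le i\le m$, form a monotone set if and only if $|t_i-t_j|\ge|i-j|$ for all $i,j$. The set $W\subset\mathbb R^m$ so defined contains a vector with each of the $m!$ orderings, and different orderings lie in different components. Pick one vector for each ordering.

Suppose the expected time is at most $\tau$ on every input. For some fixed random choices, half of our vectors are accepted within time $2\tau$. Reject after that time. We get a tree of depth $O(\tau+m)$ that accepts a subset of $W$ with at least $m!/2$ components. By Ben-Or's theorem [4], a set accepted by a tree of depth $h$ with $m$ inputs has $2^{O(h+m)}$ components. Hence $\tau=\Omega(m\log m)$. □

**Proposition 4.5.** *For every even $m$ there is a monotone operator on $\mathbb R^3$ with $m$ points such that no maximal monotone extension has a graph that is a union of fewer than $m^2/4$ convex polyhedra.*

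**Proof.** Let $n=m/2$. Take distinct points $x_1,\dots,x_n$ on the unit circle of $\mathbb R^2\times\{0\}$, and let $y_j=(0,0,j)$ for $1\le j\le n$. The map given by $f(x_i)=0$ and $f(y_j)=(\sqrt{1+j^2},0,0)$ is nonexpansive. By Fact 1.1 it suffices to count the pieces of a piecewise affine nonexpansive extension $g$ of $f$ to $\mathbb R^3$.

The first coordinate of $g$ satisfies
$$\sqrt{1+j^2}-|x-y_j|\le g_1(x)\le|x-x_i| .$$
The two bounds agree to first order at the midpoint of $[x_i,y_j]$. So $g_1$ is differentiable there, with gradient $(y_j-x_i)/\sqrt{1+j^2}$, and it has this gradient on any full-dimensional piece containing the midpoint. These $n^2$ gradients are distinct. □

Table 4.1 collects the bounds for the plane.

| | Direct method | Range searching [18] | Foldings |
|---|---|---|---|
| Monotonicity test | $O(m^2)$ | $O(m^{4/3+\varepsilon})$ | $\Theta(m\log m)$ |
| Lipschitz constant, values in $\mathbb R^k$ | $O(m^2)$ | $O(m^{2-2/\lfloor(k+5)/2\rfloor+\varepsilon})$ | $O(m\log m)$ |
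| Pieces of a piecewise isometric extension | $2^{O(m)}$ [5] | | $O(m)$ |
| Time to build it | $2^{O(m)}$ [5] | | $O(m\log m)$ |

Table 4.1: Bounds for $m$ points in the plane and fixed $k\ge2$. Running times are in expectation.

## 5. Conclusion

The $\binom m2$ inequalities that define monotonicity in the plane always have a certificate of linear size, which is itself a maximal monotone extension. It exists because each added point brings four tight edges to a planar graph, and it is found in the time it takes to sort. The same construction gives Kirszbraun extensions of planar data, with the exact Lipschitz constant and with values in any Euclidean space.

Several questions remain. We have not bounded the precision needed for the added vertices, and we do not know a deterministic algorithm with the same running time. Our method does not treat Fitzpatrick functions of order $n\ge3$. In dimension three, it would be interesting to know whether the quadratic lower bound of Proposition 4.5 gives the true size of an extension.
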